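# Staged Lazy Momentum: Optimal Complexity and Acceleration without Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated coordinate methods usually let momentum move every coordinate at every step. The update printed in the AASGD algorithm of Meng et al. is *lazy*: it changes only the sampled block, so the blocks act together only when a new stage begins. We ask how many stages lazy momentum needs, and whether they must be synchronized. For $m$ blocks and condition number $\kappa$, we prove that (i) $S\lesssim\sqrt\kappa$ stages allow convergence in $\tilde O(m(\kappa^2/S)^{1/3})$ block updates on every smooth strongly convex function; (ii) this trade-off is optimal, up to logarithms, among stable linear lazy methods that are time-invariant within each stage, however much memory they use; (iii) if each block counts its own updates, then $\tilde O(m\kappa^{4/7})$ updates suffice with high probability, with no barrier, clock or shared counter.

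## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}F(x),$$

where $F$ is $\mu$-strongly convex and is $L$-smooth in each of $m$ blocks of coordinates. Write $\kappa=L/\mu$. The AASGD algorithm [Meng et al., 2016] contains three mechanisms whose interaction we study.

(1) *Block sampling.* Each step computes the partial gradient of one random block. On its own, this takes $\tilde O(m\kappa)$ steps [Nesterov, 2012].

(2) *Momentum.* When momentum acts on all blocks at every step, $\tilde O(m\sqrt\kappa)$ steps suffice. In AASGD as printed, it acts only on the sampled block.

(3) *Stages.* From time to time, all blocks are restarted together from a combination of earlier iterates.

Between two restarts, a lazy block needs no information about how often the others have moved. The restarts are the only events that require coordination. This suggests two questions. How much acceleration does each additional stage buy? And can the blocks find the stage boundaries without communicating?

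First, we determine the trade-off. With $S$ stages and $\mathcal L=\log(1/\epsilon)$, the optimal number of steps for accuracy $\epsilon$ is

$$m\left(\kappa^2\mathcal L^4/S\right)^{1/3},\qquad \mathcal L\lesssim S\lesssim\sqrt\kappa\,\mathcal L,$$

up to powers of $\log(m\kappa)$. The upper bound holds for general $F$. The lower bound holds already for quadratics, over the class of methods defined in Section 5. In that class, Nesterov's rate requires $\tilde\Omega(\sqrt\kappa)$ stages.

Second, we show that about $\kappa^{2/7}$ stages can be timed by private counters, even though the counters drift apart. This gives complexity $\tilde O(m\kappa^{4/7})$ for blocks that observe nothing except their own partial gradients.

Section 2 reviews lazy momentum and earlier work, and Section 3 gives the algorithms. Sections 4 and 5 prove the upper and lower bounds.

## 2 Backgrounds

We scale $F$ so that $L=1$ and $\kappa=1/\mu$, and assume $m\ge3$ and $\kappa\ge16$. Blocks are sampled independently and uniformly. To isolate the effect of laziness, we use exact, undelayed partial gradients. The letters $C,C_1,C_2,c_0,c_1$ denote positive absolute constants, and $C$ may change between lines.

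### 2.1 Eager and Lazy Momentum

Given the partial gradient $g_j$ of the sampled block $j$, steps (5)–(7) of AASGD set

$$y_j\leftarrow x_j-\eta g_j,\qquad z_j\leftarrow z_j-\alpha g_j,\qquad x_j\leftarrow(1-\beta)y_j+\beta z_j,$$

and leave all other blocks unchanged. Put $v=\beta(z-x)$, $a=(1-\beta)\eta+\beta\alpha$ and $b=\beta(1-\beta)(\alpha-\eta)$. The update becomes the **lazy step**

$$(x_j,v_j)\leftarrow\big(x_j+v_j-ag_j,\ (1-\beta)v_j-bg_j\big).\tag{1}$$

The **eager** version also copies $x$ into $y$ on the unsampled blocks, which moves all of $x$. The descent inequality in the analysis of Meng et al. uses the eager version, so that analysis does not cover (1).

### 2.2 Existing Convergence Analysis

Eager methods attain the optimal complexity $O(m\sqrt\kappa\,\mathcal L)$, also under moderate delays [Nesterov, 2012; Hannah et al., 2018]. Their efficient implementations represent the motion of unsampled blocks implicitly, through the global iteration number [Lee and Sidford, 2013; Fercoq and Richtárik, 2015]. A common clock can replace that number [Even et al., 2021].

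Block-local extrapolation appears in [Xu and Yin, 2013]. Sun et al. [2019] suggest it for random sampling and leave its analysis open. In the related setting of Gibbs sampling, a random-scan momentum scheme fails to accelerate [Accelerated Gibbs, 2027].

The best trade-off that we can extract from published results is $\tilde O(m\kappa/S)$. It comes from running plain coordinate descent inside an accelerated proximal point loop [Güler, 1992; Lin et al., 2015]. Ours is smaller by a factor of about $(\sqrt\kappa/S)^{2/3}$. Without any shared time, the best published bound we know is the unaccelerated $\tilde O(m\kappa)$.

We borrow that proximal loop and Nesterov's [2004] analysis of it. Three other ideas have precedents: Moreau envelopes as potentials [Davis and Drusvyatskiy, 2019], lower bounds that treat iterates as polynomials [Arjevani and Shamir, 2016], and activation counts as estimates of time [Colin et al., 2026].

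## 3 Staged Lazy Momentum

Fix $\rho\in[\mu,1]$. For a center $c\in\mathbb R^d$, let

$$\Phi_c(x)=F(x)+\tfrac\rho2\|x-c\|^2,\qquad \operatorname{prox}(c)=\arg\min\Phi_c .$$

Each stage runs (1) on $\Phi_c$, and the centers are extrapolated between stages. The parameters are

$$a=\frac14,\quad b=\frac{\rho^{1/3}}{512},\quad \beta=\frac{\rho^{2/3}}{512},\quad q=\sqrt{\frac{\mu}{\mu+\rho}},\quad \omega=\frac{1-q}{1+q}.$$

**Algorithm 1 (synchronized stages).** Set $c_1=\tilde x_0=x_0$. For $s=1,\dots,S$:

1. Set $x=c_s$ and $v=0$.
2. Repeat $K$ times: sample $j$ and apply (1) with $g_j=\nabla_j\Phi_{c_s}(x)$.
3. Set $\tilde x_s=x$ and $c_{s+1}=\tilde x_s+\omega(\tilde x_s-\tilde x_{s-1})$.

In the second algorithm, each block decides for itself when a stage ends. It records its result well before it moves its center, so that an early block cannot disturb the result of a late one.

**Algorithm 2 (private counters).** Fix an integer $W$. Initially $x=c=\tilde x_0=x_0$, $v=0$, and all counters $n_j$ are zero. When block $j$ is sampled, it does the following:

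1. Apply (1) with $g_j=\nabla_jF(x)+\rho(x_j-c_j)$, and increase $n_j$ by one.
2. If $n_j=(5s-2)W$ for some $s$, record $\tilde x_{s,j}=x_j$.
3. If $n_j=5sW$ for some $s$, set $c_j=\tilde x_{s,j}+\omega(\tilde x_{s,j}-\tilde x_{s-1,j})$.

Both algorithms output $\tilde x_S$.

## 4 Convergence Analysis

**Assumption 1 (Smoothness):** $\|\nabla_jF(x)-\nabla_jF(y)\|\le\|x-y\|$ whenever $x$ and $y$ differ only in block $j$.

**Assumption 2 (Convexity):** $F$ is $\mu$-strongly convex, with minimizer $x^*$.

These assumptions imply that $\nabla F$ is $m$-Lipschitz [Nesterov, 2012, Lemma 2]. We first analyze the inner iteration. We allow gradient errors, because blocks in Algorithm 2 temporarily disagree about the center.

**Lemma 4.1** *Fix $c$, and let $d_k=\|x_k-\operatorname{prox}(c)\|+\|v_k\|$. Suppose step $k+1$ applies (1) with $g=\nabla\Phi_c(x_k)+e_k$. Let $\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$ be events. Suppose that $e_k$ and $\mathcal G_k$ are determined by the first $k$ samples, and that $\|e_k\|\le\vartheta$ on $\mathcal G_k$. Then, with $Q=(m\kappa)^C$,*

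$$\big(\mathbb E[d_k^2\mathbf 1_{\mathcal G_k}]\big)^{1/2}\le Q\big(e^{-\beta k/(10m)}d_0+\vartheta\big).$$

**Proof:** Translate so that $\Phi=\Phi_c$ has minimum value $0$ at the origin. Write $g=\nabla\Phi(x)$. For a function $f$ of the state, let $\mathcal Df$ be $m$ times its expected change in one error-free step. If $f$ has block smoothness $L'$ and its argument changes by the sampled block of a vector $\Delta$, then

$$\mathcal Df\le\langle\nabla f,\Delta\rangle+\tfrac{L'}2\|\Delta\|^2.\tag{2}$$

*Step 1: a smoothed potential at a trailing point.* Put

$$w=x-\frac v{8b},\qquad r=1+\frac\beta{8b}\le\frac98,\qquad\gamma=\frac1{64br}.$$

The increment vector of $w$ is $rv-g/8$. Let $M(w)=\min_u\{\Phi(u)+\|w-u\|^2/(2\gamma)\}$. This function is $1/\gamma$-smooth, and $\hat g=\nabla M(w)$ equals $\nabla\Phi(u)$ at $u=w-\gamma\hat g$.

Since $x-u=(rv+\hat g/8)/(8br)$, monotonicity of $\nabla\Phi$ gives $\langle g-\hat g,\,rv+\hat g/8\rangle\ge0$. Hence $\langle\hat g,\,rv-g/8\rangle\le r\langle g,v\rangle$, and (2) yields

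$$\mathcal D[M(w)/r]\le\langle g,v\rangle+32b\|rv-g/8\|^2\le\langle g,v\rangle+81b\|v\|^2+b\|g\|^2 .$$

*Step 2: contraction.* Let $z=x+v/\beta$ and $\alpha=a+b/\beta$. The increment vector of $z$ is $-\alpha g$. Using (2), $\beta=512b^2$ and $\alpha\beta\le2b$, we get

$$\begin{aligned}
\mathcal D\Phi(x)&\le\langle g,v\rangle+2\|v\|^2-\tfrac18\|g\|^2,\\
\mathcal D\frac{\|v\|^2}{4b}&\le-\tfrac12\langle g,v\rangle-255b\|v\|^2+\tfrac b2\|g\|^2,\\
\mathcal D\frac{\beta\|z\|^2}{4\alpha}&\le-\tfrac12\langle g,v\rangle-\tfrac\beta2\langle g,x\rangle+\tfrac b2\|g\|^2 .
\end{aligned}$$

Define

$$\Psi=(1-16b)\frac{M(w)}r+16b\,\Phi(x)+\frac{\|v\|^2}{4b}+\frac{\beta\|z\|^2}{4\alpha},\qquad \mathcal E=\Phi(x)+\frac{\|v\|^2}{2b}.$$

In the resulting bound on $\mathcal D\Psi$, the terms $\langle g,v\rangle$ cancel and the coefficient of $\|g\|^2$ is nonpositive. The coefficient of $\|v\|^2$ is at most $-142b\le-\beta/(4b)$. As $\langle g,x\rangle\ge\Phi(x)$, we obtain $\mathcal D\Psi\le-\beta\mathcal E/2$.

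Choosing $u=x$ in the definition of $M$ shows $M(w)/r\le\mathcal E$. Also, $\alpha\ge b/\beta$ and $\beta^2/b\le\rho$ give

$$\frac{\beta\|z\|^2}{4\alpha}\le\frac{\beta^2\|x\|^2+\|v\|^2}{2b}\le\mathcal E.$$

Thus $\Psi\le\frac52\mathcal E$, and so $\mathcal D\Psi\le-\beta\Psi/5$.

*Step 3: errors.* The square root of a nonnegative $L'$-smooth function is $\sqrt{L'/2}$-Lipschitz. So $\sqrt\Psi$ is $Q'$-Lipschitz in $(x,v)$ for some $Q'=(m\kappa)^C$, and it vanishes at the origin. For $\psi_k=(\mathbb E[\Psi_k\mathbf 1_{\mathcal G_k}])^{1/2}$, Minkowski's inequality gives

$$\psi_{k+1}\le\Big(1-\frac\beta{10m}\Big)\psi_k+Q'\vartheta .$$

Iterating, and using $\psi_0\le Q'd_0$ and $\Psi\ge8b\rho\|x\|^2+\|v\|^2/(4b)$, proves the lemma. □

**Theorem 4.2** *Under Assumptions 1–2, if $K\ge Cm\rho^{-2/3}\log(m\kappa)$, then Algorithm 1 satisfies*

$$\mathbb E\|\tilde x_S-x^*\|^2\le2q^{-2}e^{-qS/2}\|x_0-x^*\|^2 .$$

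**Proof:** Take $x^*=0$ and $F(0)=0$. The function $\hat F(c)=\min\Phi_c$ is $\rho$-smooth and $\hat\mu$-strongly convex, with $\hat\mu=\rho q^2$. Moreover, $\operatorname{prox}(c)=c-\nabla\hat F(c)/\rho$. With $\tilde x_{-1}=\tilde x_0$, define

$$u_s=\tilde x_{s-1}+\frac{\tilde x_s-\tilde x_{s-1}}q,\qquad R_s^2=\frac2{\hat\mu}\hat F(\tilde x_s)+\|u_s\|^2 .$$

Then $c_{s+1}=(\tilde x_s+qu_s)/(1+q)$. Consequently $\|\tilde x_s\|\le R_s$ and $\|c_{s+1}\|\le R_s$. Also $R_0^2\le2q^{-2}\|x_0\|^2$.

Suppose first that $\tilde x_s=\operatorname{prox}(c_s)$. Put $g=\nabla\hat F(c_s)$ and $y=(1-q)u_{s-1}+qc_s$, so that $u_s=y-g/(\rho q)$. Smoothness, strong convexity and expansion of the square give

$$\begin{aligned}
\hat F(\tilde x_s)&\le\hat F(c_s)-\|g\|^2/(2\rho),\\
\hat F(c_s)&\le(1-q)\hat F(\tilde x_{s-1})+q\langle g,y\rangle-q\hat\mu\|c_s\|^2/2,\\
\hat\mu\|u_s\|^2/2&=\hat\mu\|y\|^2/2-q\langle g,y\rangle+\|g\|^2/(2\rho).
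\end{aligned}$$

Adding these and using convexity of $\|\cdot\|^2$ yields $R_s^2\le(1-q)R_{s-1}^2$. Since $R_s$ is $(\sqrt2/q)$-Lipschitz in $\tilde x_s$, in general

$$R_s\le(1-q/2)R_{s-1}+\frac{\sqrt2}q\,\|\tilde x_s-\operatorname{prox}(c_s)\|.\tag{3}$$

Apply Lemma 4.1 to stage $s$ with $\vartheta=0$ and $d_0\le2R_{s-1}$. By the choice of $K$, the last norm in (3) has conditional root mean square at most $q^2R_{s-1}/6$. Therefore $\mathbb ER_s^2\le(1-q/4)^2\,\mathbb ER_{s-1}^2$. □

**Corollary 4.3** *Let $\epsilon\le1/(4\kappa)$ and $6\mathcal L\le S\le4\sqrt\kappa\,\mathcal L$. With a suitable $\rho$, Algorithm 1 achieves $\mathbb E\|\tilde x_S-x^*\|^2\le\epsilon\|x_0-x^*\|^2$ in*

$$O\big(m(\kappa^2\mathcal L^4/S)^{1/3}\log(m\kappa)\big)\ \text{ steps.}$$

**Proof:** Take $q=4\mathcal L/S$, that is, $\rho=\mu(q^{-2}-1)$. Then $\mu\le\rho\le1$ and $\rho\ge\mu S^2/(32\mathcal L^2)$. The factor in Theorem 4.2 is at most $2\kappa\epsilon^2\le\epsilon$, and $SK$ has the stated order. □

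We now remove the synchronization.

**Theorem 4.4** *Under Assumptions 1–2, let $0<\delta<1$ and*

$$W\ge\max\{C\rho^{-2/3}\log(m\kappa),\ 11S\log(2m/\delta)\}.$$

*There is an event $\mathcal G$ of probability at least $1-\delta$ on which Algorithm 2 records $\tilde x_S$ within $5mSW$ steps, and*

$$\mathbb E\big[\|\tilde x_S-x^*\|^2\mathbf 1_{\mathcal G}\big]\le2q^{-2}e^{-qS/2}\|x_0-x^*\|^2 .$$

**Proof:** *Step 1: the order of events.* Let $k_s=(5s-1)mW$. Let $\mathcal G_k$ be the event that $|n_j(t)-t/m|<W$ for all $j$ and all $t\le k$, and put $\mathcal G=\mathcal G_{k_S}$. The maximal form of Bernstein's inequality gives

$$\Pr(\mathcal G^c)\le2m\exp\Big(-\frac{W^2}{10SW+2W/3}\Big)\le\delta .$$

Define $c_s$ and $R_s$ from the recorded vectors as before. While the counters remain within this tolerance:

- All blocks record their parts of $\tilde x_s$ during $I_s=[k_s-2mW,\,k_s]$.
- At time $k_s$, the vector $c_{s+1}$ is determined, but no block has installed it.
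- By time $k_s+2mW$, all blocks have installed $c_{s+1}$. They keep it through time $k_{s+1}$.

In particular, $mW$ steps with the common center $c_{s+1}$ precede $I_{s+1}$.

*Step 2: one stage.* Let

$$D_s^2=\sum_{k\in I_s}\big(\|x_k-\operatorname{prox}(c_s)\|+\|v_k\|\big)^2 .$$

On $\mathcal G_{k_s}$, every block of $\tilde x_s$ is copied from an iterate in $I_s$, so $\|\tilde x_s-\operatorname{prox}(c_s)\|\le D_s$. Write $\bar D_s,\bar R_s$ for the $L^2$ norms of $D_s\mathbf 1_{\mathcal G_{k_s}},R_s\mathbf 1_{\mathcal G_{k_s}}$, and let $\bar R_0=R_0$.

Condition on the first $k_s$ samples. During the next $2mW$ steps, each stored center block comes from $c_s$ or $c_{s+1}$. These are therefore steps on $\Phi_{c_{s+1}}$ with gradient error at most $\rho\|c_{s+1}-c_s\|\le R_s+R_{s-1}$. Since $\operatorname{prox}$ is nonexpansive, the initial distance in Lemma 4.1 is at most $D_s+R_s+R_{s-1}$.

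Apply the lemma to these steps, and then again from time $k_s+2mW$ with $\vartheta=0$. This gives

$$\bar D_{s+1}\le\nu(\bar D_s+\bar R_s+\bar R_{s-1}),\qquad \nu=2Q^2\sqrt{2mW+1}\;e^{-\beta W/10}.$$

One application from time $0$ gives $\bar D_1\le\nu R_0$. The choice of $W$ ensures $\nu\le q^2/24$.

*Step 3: induction.* Inequality (3) holds pathwise, so $\bar R_s\le(1-q/2)\bar R_{s-1}+\sqrt2\bar D_s/q$. Together with Step 2, it yields by induction

$$\bar D_s\le\frac{q^2}6(1-q/4)^{s-1}R_0,\qquad\bar R_s\le(1-q/4)^sR_0 .$$

The second bound at $s=S$ proves the theorem. □

**Corollary 4.5** *Let $\epsilon\le1/(4\kappa)$ and $\mathcal L\le\kappa^{2/3}$. Algorithm 2 achieves $\mathbb E[\|\tilde x_S-x^*\|^2\mathbf 1_{\mathcal G}]\le\epsilon\|x_0-x^*\|^2$, with $\Pr(\mathcal G)\ge1-\delta$, in*

$$O\big(m\,\kappa^{4/7}\mathcal L^{8/7}\log(m\kappa/\delta)\big)\ \text{ steps.}$$

**Proof:** Take $\rho=(\kappa\mathcal L^2)^{-3/7}\in[\mu,1]$ and $S=\lceil4\mathcal L/q\rceil$. Both $S$ and $\rho^{-2/3}$ are $O((\kappa\mathcal L^2)^{2/7})$. The factor in Theorem 4.4 is at most $2(1+\kappa)\epsilon^2\le\epsilon$. □

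**Remark:** By Markov's inequality, the relative squared error is at most $\epsilon/\delta$ with probability at least $1-2\delta$.

## 5 Lower Bound

A **staged lazy method** has $S$ stages, of lengths $K_1,\dots,K_S$, and takes $T=\sum_sK_s$ steps. Each stage has its own arbitrary real sequence $h_0,h_1,\dots$. If block $j$ is sampled and $g^0,\dots,g^n$ are the partial gradients it has received in this stage, including the current one, then

$$x_j\leftarrow x_j-\sum_{i=0}^nh_{n-i}\,g^i .$$

The first stage starts at $x_0$. Each later starting point, and the output, has the form $\sum_i(\omega_ix^i+\omega_i'\nabla F(x^i))$, where the $x^i$ are iterates of completed stages and $\sum_i\omega_i=1$. These full gradients are free. All lengths and coefficients are fixed in advance, and may depend on $m,\kappa,\epsilon$.

Call $F$ *admissible* if it is a quadratic on $\mathbb R^m$ with scalar blocks and Hessian $\mu I\preceq H\preceq I$. The method is **$\Gamma$-stable** if two conditions hold. First, $\sum_i(|\omega_i|+|\omega_i'|)\le\Gamma$ in every combination. Second, each stage, started at any $c$ on any admissible $F$, satisfies

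$$\mathbb E\|x_k-x^*\|^2\le\Gamma^2\|c-x^*\|^2\qquad(0\le k\le K_s).$$

AASGD with exact, undelayed gradients is a staged lazy method, with $h_0=a$ and $h_n=b(1-\beta)^{n-1}$ for $n\ge1$. So is Algorithm 1, because $(x_j-c_j,v_j)$ starts at zero and follows a time-invariant linear recursion. By Lemma 4.1, Algorithm 1 is $(m\kappa)^C$-stable.

**Theorem 5.1** *Suppose a $\Gamma$-stable staged lazy method has expected squared error at most $\epsilon\|x_0-x^*\|^2$ for every admissible $F$ and every $x_0$. Let $\ell=\log(\Gamma m\kappa)$. If $S\le c_1\sqrt\kappa\,\mathcal L/\ell$, then*

$$T\ge c_1\,m\min\Big\{\kappa^{2/3}\mathcal L,\ \Big(\frac{\kappa^2\mathcal L^4}{S\ell}\Big)^{1/3}\Big\}.$$

**Proof:** Let $F(x)=\frac12x^\top Hx$. The mean output is a polynomial in $H$ applied to $x_0$. Steps 1–4 show that stability limits how fast a single stage, of length $K$, can make this polynomial grow near zero. Step 5 shows that convergence requires fast growth.

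*Step 1: the mean iterates.* Describe a block by the sequence $\xi=(\xi_0,\xi_1,\dots)$, where $\xi_n$ is its position after $n$ further visits with zero gradients. A visit with gradient $g$ replaces $\xi$ by $\theta\xi-gB$. Here $\theta$ is the left shift and $B_n=h_0+\dots+h_n$. A stage started at $c$ has state $c\otimes\mathbf 1$, where $\mathbf 1=(1,1,\dots)$.

Let $M_j=I+A_j$ be the linear map of the joint state caused by a visit to block $j$. If $Hu=\lambda u$, then the mean step maps $u\otimes\xi$ to $u\otimes N_\lambda\xi$, where

$$N_\lambda=I+D_\lambda/m,\qquad D_\lambda\xi=\theta\xi-\xi-\lambda\xi_0B .$$

Hence $\mathbb Ex_k=p_k(H)c$ for the polynomial $p_k(\lambda)=(N_\lambda^k\mathbf 1)_0$, and $p_k(0)=1$. Define

$$G_t=(N_\mu^tB)_0,\qquad V_t=(D_\mu N_\mu^tB)_0=m(G_{t+1}-G_t).$$

Telescoping $N_\lambda^k-N_\mu^k$ gives, for all complex $\lambda$,

$$p_k(\lambda)=p_k(\mu)-\frac{\lambda-\mu}m\sum_{t<k}G_{k-1-t}\,p_t(\lambda).\tag{4}$$

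*Step 2: two crude bounds.* For $H=\lambda I$, a block started at $1$ is at $\pi_n(\lambda)$ after $n$ visits. The polynomial $\pi_n$ has degree at most $n$, and its coefficient of $\lambda^n$ is $(-h_0)^n$. Let $w_n$ be the $\mathrm{Binomial}(k,1/m)$ probabilities. Then $p_k=\sum_nw_n\pi_n$, and stability gives $|\pi_n|\le\Gamma/\sqrt{w_n}$ on $[1/4,1]$.

We use the classical inequalities of Bernstein and Chebyshev. A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(2|y|+1)^n$ at $y\in\mathbb C$, and its $n$-th coefficient has modulus at most $2^n$.

After rescaling the interval, the first inequality and Cauchy–Schwarz give, for $|\lambda|\le1$,

$$|p_k(\lambda)|\le\Gamma\sum_n\sqrt{w_n}\,10^n\le\Gamma\Big(2\sum_nw_n200^n\Big)^{1/2}\le2\Gamma e^{100K/m}.\tag{5}$$

For the second, take $k=K$ and the binomial mode $n=\lfloor(K+1)/m\rfloor$, for which $w_n\ge1/(K+1)$. This gives

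$$|h_0|\le\tfrac{16}3\big(\Gamma\sqrt{K+1}\big)^{1/n}\qquad\text{if }n\ge1.\tag{6}$$

*Step 3: sampling noise feeds velocity back into the state.* Let $H$ be the identity, except that $H_{11}=H_{22}=(1+\mu)/2$ and $H_{12}=H_{21}=-\chi$, with $\chi=(1-\mu)/2$. The vector $u=(1,1,0,\dots,0)$ has eigenvalue $\mu$. In the runs below, blocks $3,\dots,m$ remain zero. Direct calculation gives

$$(A_1A_2+A_2A_1)(u\otimes\xi)=\chi\,(D_\mu\xi)_0\;u\otimes B,\tag{7}$$

$$A_1A_2+A_2A_1=M_1M_2+M_2M_1-2M_1-2M_2+2I.$$

Consider the word formed by the visits to blocks $1$ and $2$ during steps $t+1,\dots,t+m$. Since $m\ge3$, each of the words $12,\,21,\,1,\,2,\,\emptyset$ has probability at least $1/27$. On these five words, let $\varphi_t$ equal $1,1,-2,-2,2$ respectively, divided by the probability of the word. On other words, let $\varphi_t=0$. Then $\mathbb E\varphi_t=0$ and $\mathbb E\varphi_t^2\le378$. Averaging these $m$ steps with weight $\varphi_t$ produces the operator in (7).

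Run the stage from the state $u\otimes B$, and put $Y(k)=\mathbb E\|x_k\|^2$. For $t\le k-m$, (7) shows that

$$\mathbb E[\varphi_tx_k\mid\text{samples after step }t+m]$$

equals $\chi V_t$ times the position reached from $u\otimes B$ under those later samples.

The spaces $\{\varphi_tf: f\text{ depends only on samples after step }t+m\}$ are orthogonal as $t$ ranges over one residue class modulo $m$. Indeed, the earlier of two factors $\varphi_t$ is centered and independent of all remaining factors. Apply Bessel's inequality in each class, and average over the classes:

$$Y(k)\ge\frac{c_0}m\sum_{t=0}^{k-m}V_t^2\,Y(k-m-t).\tag{8}$$

Stability bounds $Y$ from above. We have $u\otimes B=\kappa(2I-M_1-M_2)(u\otimes\mathbf 1)$. A run from $M_j(u\otimes\mathbf 1)$ is an ordinary run conditioned on its first sample, an event of probability $1/m$. With Jensen's inequality for the left side, it follows that

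$$2G_k^2\le Y(k)\le Y^*:=32m\kappa^2\Gamma^2\qquad(k<K).\tag{9}$$

*Step 4: growth in one stage.* Put $\ell_K=\ell+\log K$, and suppose $40\ell_K/K\le\sigma\le1/m$. We claim that

$$\sum_{t\le K-2}e^{-\sigma t}V_t^2\le Cm.\tag{10}$$

Let $U=\lfloor K/4\rfloor$, so that $U-m\ge K/8$. Suppose that

$$\frac{c_0}m\sum_{t\le U-m}e^{-\sigma(t+m)}V_t^2\ge1 .$$

The nondecreasing sequence $Z(k)=\sum_{i\le k}Y(i)$ also satisfies (8). By (9), $V_t^2\le m^2(Y(t)+Y(t+1))$, so our supposition implies $Z(U)\ge1/m$. Hence

$$Z(k)\ge e^{\sigma(k-2U)}/m\qquad(U\le k<K).$$

This holds by monotonicity for $k\le2U$, and by (8) and induction afterwards. At $k=K-1$ it contradicts $Z(K-1)\le KY^*$, because $\sigma K\ge40\ell_K$.

The terms of (10) with $t\le U-m$ therefore sum to at most $em/c_0$. The remaining terms sum to at most $2Km^2Y^*e^{-\sigma K/8}\le1$. This proves (10).

Since $K/m\ge40\ell_K$, (6) gives $|G_0|=|h_0|\le11$. By Cauchy–Schwarz and (10),

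$$\frac1m\sum_{k<K}e^{-\sigma k}|G_k|\le\frac2{m\sigma}\Big(11+\frac1m\sum_{t\le K-2}e^{-\sigma t}|V_t|\Big)\le\frac{C_1}{(m\sigma)^{3/2}}.\tag{11}$$

Now fix $\lambda_0\in[\mu,1]$ and $|\lambda|\le\lambda_0$, and choose

$$\sigma=\max\{40\ell_K/K,\ (4C_1\lambda_0)^{2/3}/m\}.$$

If $\sigma\le1/m$, then (4) and (11) show that $X=\max_{k\le K}e^{-\sigma k}|p_k(\lambda)|$ satisfies $X\le\Gamma+X/2$. If $\sigma>1/m$, we use (5). In both cases, $|p_k(\lambda)|\le2\Gamma e^{100\sigma K}$. Since $\log K\le\ell+K\lambda_0^{2/3}/m$, we conclude that

$$\log\max_{k\le K}|p_k(\lambda)|\le C\big(\ell+K\lambda_0^{2/3}/m\big)\qquad(|\lambda|\le\lambda_0).\tag{12}$$

*Step 5: all stages together.* The stages use independent samples, so the mean output is $P(H)x_0$ for a polynomial $P$ with $P(0)=1$. The accuracy assumption gives $|P|\le\sqrt\epsilon$ on $[\mu,1]$.

On $|\lambda|\le\lambda_0$, induction over the stages bounds $|P(\lambda)|$ by the product of the $S$ factors $\Gamma\max_k|p_k(\lambda)|$, each of which is at least $1$. By (12),

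$$\log|P(\lambda)|\le J:=C\big(S\ell+T\lambda_0^{2/3}/m\big).$$

Let $16\mu\le\lambda_0\le1$. Consider the subharmonic function $\log|P(\mu-\lambda_0\zeta^2/2)|$ on the right half of the unit disk. It is at most $J$ on the semicircle and at most $-\mathcal L/2$ on the diameter. It equals $0$ at $\zeta_0=\sqrt{2\mu/\lambda_0}$.

The harmonic measure of the semicircle at $\zeta_0$ is $\frac4\pi\arctan\zeta_0\le2\sqrt{\mu/\lambda_0}\le\frac12$. The maximum principle therefore gives

$$\mathcal L\le C_2\sqrt{\mu/\lambda_0}\,\big(S\ell+T\lambda_0^{2/3}/m\big).\tag{13}$$

Take $\lambda_0=\mu\Theta^2$ with $\Theta=\max\{4,\,2C_2S\ell/\mathcal L\}$. For small $c_1$, the hypothesis on $S$ ensures $\lambda_0\le1$. The first term on the right of (13) is then at most $\mathcal L/2$. Hence $T\ge m\kappa^{2/3}\mathcal L\,\Theta^{-1/3}/(2C_2)$, which proves the theorem. □

**Remarks:** (1) For polynomial $\Gamma$, Corollary 4.3 and Theorem 5.1 agree on their common range within a factor $O(\log^{4/3}(m\kappa))$. The exponents of $\kappa$, $S$ and $\log(1/\epsilon)$ are all sharp.

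(2) The sequential schedule of Meng et al. has $O(\mathcal L)$ stages of length $O(m\sqrt\kappa)$. For fixed $m$, a staged lazy method can reach accuracy $\epsilon$ on this schedule only if $\Gamma=\exp(\Omega(\sqrt\kappa))$.

(3) After $T$ steps, private counters differ by about $\sqrt{T/m}$, so they can separate about $\sqrt{T/m}$ stages. Substituting this $S$ into the trade-off gives $T\approx m\kappa^{4/7}$. This explains the exponent in Corollary 4.5, but it is not a lower bound for arbitrary counter-dependent rules.

## 6 Conclusions

For stable staged lazy methods, the number of steps and the number of stages obey the optimal relation $T^3S=\tilde\Theta(m^3\kappa^2)$ until Nesterov's rate is reached. Private counters supply enough stages to reach $\tilde O(m\kappa^{4/7})$ without synchronization. We have not determined whether $4/7$ is optimal among all linear counter-dependent rules, or whether stability can be dropped from Theorem 5.1. Extending the upper bounds to variance-reduced and delayed gradients is also left open.
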